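\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[round]{natbib}
\usepackage[text={6.0in,8.6in},centering]{geometry}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Lower Bounds for Distributed Nonparametric\\ Regression by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the minimax lower bounds of Zhu
and Lafferty for estimating a Sobolev function from bit-limited
messages sent by several machines. The proof turns any distributed
protocol into an ordinary vector quantizer. Independent copies of the
signal are placed on a grid, and the machines encode the sums along its
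lines, so that each copy serves as noise for the others. Counting the
lines then gives both communication-limited rates at once, and the
remaining rate is the variance of a Gaussian posterior. No entropy,
Fisher information or data processing inequality is involved. The bound
holds for every sample size, has an explicit constant, and allows
unequal budgets and shared randomness.
\end{abstract}

\section{Introduction}

An estimator built from a few bits can take only a few values, and so
it cannot be close to every point of a large parameter space. This
counting argument is the most basic lower bound for estimation under a
communication constraint. It takes no account of noise. When the bits
come from many machines, each holding a noisy observation, most of them
are spent on describing noise, and the risk is much larger than a direct
count suggests. In this paper we show that counting still gives the
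right answer, provided that it is applied to many overlapping copies of
the problem.

The loss caused by encoding noisy observations separately is the subject
of the CEO problem in information theory \citep{berger1996}. Minimax
versions for a finite-dimensional mean were studied by
\citet{zhang2013}, \citet{garg2014}, \citet{braverman2016},
\citet{barnes2020} and \citet{acharya2023}, among others. For function
estimation, the rates were found up to logarithmic factors by
\citet{zhu2018} and, independently, by \citet{szabo2018}.
\citet{cai2021} obtained exact rates over Besov classes under a budget
on the expected communication.

We work in the setting of \citet{zhu2018}. For $j=1,\dots,m$, machine
$j$ observes
\[
dY_j(t)=f(t)\,dt+n^{-1/2}\,dW_j(t),\qquad 0\le t\le 1,
\]
where the $W_j$ are independent Wiener processes and $f$ lies in a
Sobolev ball of order $\alpha$. Each machine sends one message to a
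central machine, and the messages contain at most $mb$ bits in all.
Their main theorem bounds the minimax squared error $R$ from below in
three regimes.
\begin{itemize}
\item In the \emph{insufficient regime}
$mb\lesssim n^{\frac1{2\alpha+1}}$, it gives
$R\gtrsim(mb)^{-2\alpha}$.
\item In the \emph{sufficient regime} $b\gg(mn)^{\frac1{2\alpha+1}}$,
it gives $R\gtrsim(mn)^{-\frac{2\alpha}{2\alpha+1}}$.
\item In the \emph{intermediate regime} between these two, it gives
$R\gtrsim(mnb)^{-\frac{\alpha}{\alpha+1}}$.
\end{itemize}
The first bound is the counting bound, and the second is the classical
rate for the pooled data. The difficulty of the theorem lies in the
third.

Our contribution is a reduction of the third bound to the first. If the
noise variance is $k-1$ times the variance of a Gaussian signal, then
each observation has the law of a sum of $k$ independent signals, and
one message can be reused in estimating all $k$ of them. A grid arranges
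this reuse for all machines simultaneously. The result is a quantizer
with the same error as the protocol and only $mb/k$ bits per signal.

The symmetry among the terms of an i.i.d.\ sum is a familiar source of a
factor $1/k$. It underlies the computation of the maximal correlation of
partial sums by \citet{dembo2001} and of their strong data processing
constant by \citet{kamath2015}. The layout by rows and columns is that
of a product code \citep{elias1954}. To our knowledge, the reduction
from distributed estimation to quantization is new.

Section~\ref{sec:formulation} fixes the notation.
Section~\ref{sec:lower} states the theorem, compares the available
approaches and gives the proof. Two routine lemmas are proved, in a few
lines each, in the appendix. Section~\ref{sec:ach} comments on upper
bounds and on the scope of the method.

\section{Problem formulation}\label{sec:formulation}

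After expansion in the trigonometric basis, machine $j$ holds the
sequence $X_j=(X_{1j},X_{2j},\dots)$, where the variables
\[
X_{ij}\sim N(\theta_i,1/n),\qquad i\ge1,\quad j=1,\dots,m,
\]
are independent and $\theta$ is the sequence of Fourier coefficients of
$f$. As in \citet{zhu2018}, the parameter space is the ellipsoid
\[
\Theta(\alpha,c)=\Big\{\theta:\sum_{i=1}^\infty i^{2\alpha}\theta_i^2
\le\tilde c^{\,2}\Big\},\qquad \tilde c=c/\pi^{\alpha},
\]
with $\alpha,c>0$. The exact ellipsoid of the periodic Sobolev ball has
weights at most $i^{2\alpha}$. It therefore contains
$\Theta(\alpha,c)$, and the lower bounds apply to it as well.

A \emph{protocol} consists of measurable maps $\Pi_1,\dots,\Pi_m$ and
$\hat\theta$. Machine $j$ sends $\Pi_j(X_j)$, which lies in a fixed set
of at most $2^{b_j}$ elements, and the central machine reports
$\hat\theta(\Pi_1(X_1),\dots,\Pi_m(X_m))$. All of these maps may also
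depend on a random seed $\omega$ that is independent of the parameter
and the data. This covers both private and shared randomness. We write
$\Gamma_{\mathrm{sum}}(m,b)$ for the protocols with
$\sum_j b_j\le mb$, and set
\begin{equation}\label{eq:risk}
R(n,m,b;\Theta(\alpha,c))=\inf_{\Gamma_{\mathrm{sum}}(m,b)}\
\sup_{\theta\in\Theta(\alpha,c)}\E_\theta\|\hat\theta-\theta\|^2 .
\end{equation}
Throughout, the sample size $n$, the number of machines $m$ and the
total number of bits $mb$ are at least $1$. Logarithms are natural.

\section{Lower bounds for distributed estimation}\label{sec:lower}

The following is Theorem~3.1 of \citet{zhu2018}, in a nonasymptotic
form.

\begin{theorem}\label{thm:main}
Let $R=R(n,m,b;\Theta(\alpha,c))$ be as in \eqref{eq:risk}, and let
$C=\frac14\,5^{-2\alpha}\min\{1,\tilde c^{\,2}/48\}$. Then
\begin{equation}\label{eq:main}
R\ \ge\ C\max\Big\{(mn)^{-\frac{2\alpha}{2\alpha+1}},\
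(mnb)^{-\frac{\alpha}{\alpha+1}},\ (mb)^{-2\alpha}\Big\}.
\end{equation}
In particular, the following hold as $mn\to\infty$.
\begin{enumerate}
\item If $b(mn)^{-\frac1{2\alpha+1}}\to\infty$, then
$\liminf\,(mn)^{\frac{2\alpha}{2\alpha+1}}R\ge C$.
\item If $b(mn)^{-\frac1{2\alpha+1}}=O(1)$ and
$mbn^{-\frac1{2\alpha+1}}\to\infty$, then
$\liminf\,(mnb)^{\frac{\alpha}{\alpha+1}}R\ge C$.
\item If $mbn^{-\frac1{2\alpha+1}}=O(1)$, then
$\liminf\,(mb)^{2\alpha}R\ge C$.
\end{enumerate}
\end{theorem}

\begin{remark}
A protocol with $b_j\le b$ for every $j$ belongs to
$\Gamma_{\mathrm{sum}}(m,b)$, so the theorem also covers individual
budgets.
\end{remark}

\begin{remark}
Each term in \eqref{eq:main} is a lower bound for all $(n,m,b)$. The
conditions in the three items only identify the term of largest order.
\end{remark}

\subsection{Proof of the lower bounds}

Earlier proofs measure how much a message reveals about $\theta$.
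\citet{zhu2018} adapt the differential entropy converse of
\citet{wang2010} and analyze the resulting optimization problem.
\citet{szabo2018} and \citet{cai2021} use strong data processing
inequalities. So do \citet{garg2014}, who combine a Gaussian prior with
a direct-sum theorem for information cost. The simplest earlier route
that we know is that of \citet{barnes2020}, refined by
\citet{barnes2021}. It expresses the score of a message as a conditional
mean, bounds that mean by a sub-Gaussian estimate, adds the Fisher
informations of the machines, and applies the van Trees inequality. The
resulting bound tends to zero as $n\to\infty$, so the insufficient
regime needs a further argument, such as counting. In the proof below,
the counting argument is kept and the other four steps are replaced by
one construction.

Like \citet{zhu2018}, we start from a Gaussian prior on the first $\ell$
coordinates. Suppose that $\theta_i=0$ for $i>\ell$. The observations
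$X_{ij}$ with $i>\ell$ are then pure noise and can be included in the
seed $\omega$. Setting $\hat\theta_i=0$ for $i>\ell$ can only reduce the
error. Thus we may regard $\theta$, $X_j$ and $\hat\theta$ as vectors in
$\R^\ell$. In this model, define the Bayes risk
\[
L(\ell,\sigma)=\inf_{\Gamma_{\mathrm{sum}}(m,b)}
\E\|\hat\theta-\theta\|^2,\qquad \theta\sim N(0,\sigma^2I_\ell).
\]
No protocol does better than the posterior mean given all the data.
Since the posterior variance of each coordinate is
$(\sigma^{-2}+mn)^{-1}$, we have
\begin{equation}\label{eq:posterior}
L(\ell,\sigma)\ge\frac{\ell\sigma^2}{1+mn\sigma^2}.
\end{equation}

We need two standard facts, whose proofs are in the appendix. The first
accounts for the prior mass outside the ellipsoid. The second is the
counting bound, a linearized form of the Gaussian distortion-rate bound.

\begin{lemma}\label{lem:prior}
If $\sigma^2\le\tilde c^{\,2}\ell^{-2\alpha-1}/48$, then
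$R\ge L(\ell,\sigma)-\ell\sigma^2/4$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $G\sim N(0,\sigma^2I_d)$, and let $Q$ be a random vector, depending
on $G$ in any way, with values in a fixed set of at most $M$ points of
$\R^d$. Then $\E\|Q-G\|^2\ge\sigma^2(d-2\log M)$.
\end{lemma}

We now come to the reduction. To see the idea, take two machines and
noise variance $1/n=2\sigma^2$, and write nine independent draws from
the prior in a square:
\[
\begin{array}{ccccc}
\theta^{11}&\theta^{12}&\theta^{13}&\longrightarrow&\Pi_2\\
\theta^{21}&\theta^{22}&\theta^{23}&\longrightarrow&\Pi_2\\
\theta^{31}&\theta^{32}&\theta^{33}&\longrightarrow&\Pi_2\\
\downarrow&\downarrow&\downarrow&&\\
\Pi_1&\Pi_1&\Pi_1&&
\end{array}
\]
Apply $\Pi_1$ to each column sum and $\Pi_2$ to each row sum. The column
sum and the row sum through any entry are two observations of that
entry, with independent noise of variance $2\sigma^2$. The protocol
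therefore estimates all nine entries with its usual error, while each
machine sends only three messages. The general case is the same.

\begin{lemma}\label{lem:grid}
For all $\ell\ge1$ and $\sigma>0$,
\[
L(\ell,\sigma)\ge\sigma^2\big(\ell-2mb\min\{1,n\sigma^2\}\big).
\]
\end{lemma}

\begin{proof}
By conditioning on $\omega$, it suffices to consider a deterministic
protocol. Let $\rho$ be its Bayes risk, and put
\[
k=1+\Big\lfloor\frac1{n\sigma^2}\Big\rfloor,\qquad
\tau^2=\frac1n-(k-1)\sigma^2\ge0 .
\]
Take vectors $\theta^v\sim N(0,\sigma^2I_\ell)$, one for each point $v$
of the grid $\{1,\dots,k\}^m$, and vectors
$\xi_1,\dots,\xi_m\sim N(0,\tau^2I_\ell)$, all independent. Let
$\lambda_j(v)$ be the line through $v$ in direction $j$, that is, the
$k$ grid points that agree with $v$ outside coordinate $j$. Define
\[
X_j^v=\xi_j+\sum_{u\in\lambda_j(v)}\theta^u,\qquad
\hat\theta^v=\hat\theta\big(\Pi_1(X_1^v),\dots,\Pi_m(X_m^v)\big).
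\]

Any two of the $m$ lines through $v$ meet only at $v$. Hence the vectors
$X_j^v-\theta^v$, $j=1,\dots,m$, are mutually independent and
independent of $\theta^v$. Each is centered Gaussian with covariance
$(\tau^2+(k-1)\sigma^2)I_\ell=I_\ell/n$. Thus
$(\theta^v,X_1^v,\dots,X_m^v)$ has the law of $(\theta,X_1,\dots,X_m)$,
and $\E\|\hat\theta^v-\theta^v\|^2=\rho$ for every $v$.

The message $\Pi_j(X_j^v)$ is the same for all $v$ on a line in
direction $j$, and there are $k^{m-1}$ such lines. Hence the array
$Q=(\hat\theta^v)_v$ takes at most
$\prod_j2^{b_jk^{m-1}}\le e^{mbk^{m-1}}$ values.
Lemma~\ref{lem:count}, with $G=(\theta^v)_v$ and $d=k^m\ell$, gives
\[
k^m\rho\ \ge\ \sigma^2\big(k^m\ell-2mb\,k^{m-1}\big).
\]
Divide by $k^m$ and use $1/k\le\min\{1,n\sigma^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=\min\{1,\tilde c^{\,2}/48\}$, and choose
\[
\ell_*=\min\Big\{mb,\ (mnb)^{\frac1{2\alpha+2}},\
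(mn)^{\frac1{2\alpha+1}}\Big\},\qquad
\ell=\lceil4\ell_*\rceil,\qquad \sigma^2=\gamma\,\ell^{-2\alpha-1}.
\]
Then $L(\ell,\sigma)\ge\ell\sigma^2/2$, whichever term attains the
minimum.
\begin{enumerate}
\item If $\ell_*=mb$, then $2mb\le\ell/2$, and we use
Lemma~\ref{lem:grid}.
\item If $\ell_*^{2\alpha+2}=mnb$, then
$2mb\,n\sigma^2\le2\ell_*\le\ell/2$, and we again use
Lemma~\ref{lem:grid}.
\item If $\ell_*^{2\alpha+1}=mn$, then $mn\sigma^2\le1$, and we use
\eqref{eq:posterior}.
\end{enumerate}
Since $\ell_*\ge1$, we have $\ell\le5\ell_*$. Lemma~\ref{lem:prior} now
yields
\[
R\ \ge\ \frac{\ell\sigma^2}{4}\ =\ \frac\gamma4\,\ell^{-2\alpha}
\ \ge\ C\,\ell_*^{-2\alpha},
\]
which is \eqref{eq:main}.
\end{proof}

\section{Achievability and scope}\label{sec:ach}

The protocol in Section~4 of \citet{zhu2018} attains the rates in
\eqref{eq:main} up to logarithmic factors. \citet{cai2021} attain them
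up to constants when the budget is imposed on the expected total length
of the messages. These upper bounds are separate from
Theorem~\ref{thm:main}, and we do not reprove them.

The theorem concerns a single round of communication, and the reduction
relies on this. One message can serve a whole line because it depends
only on the sum along that line. In an interactive protocol it would
also depend on the earlier messages, which vary from point to point. The
Fisher information method of \citet{barnes2020} does cover interactive
protocols, as well as many non-Gaussian models. It would be interesting
to know whether those bounds also have proofs by counting.

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2023)]{acharya2023}
Acharya, J., Canonne, C.~L., Sun, Z., and Tyagi, H.
Unified lower bounds for interactive high-dimensional estimation under
information constraints.
In \emph{Advances in Neural Information Processing Systems}, 2023.

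\bibitem[Barnes et~al.(2020)]{barnes2020}
Barnes, L.~P., Han, Y., and \"Ozg\"ur, A.
Lower bounds for learning distributions under communication constraints
via Fisher information.
\emph{Journal of Machine Learning Research}, 21(236):1--30, 2020.

\bibitem[Barnes and \"Ozg\"ur(2021)]{barnes2021}
Barnes, L.~P. and \"Ozg\"ur, A.
Fisher information and mutual information constraints.
arXiv:2102.05802, 2021.

\bibitem[Berger et~al.(1996)]{berger1996}
Berger, T., Zhang, Z., and Viswanathan, H.
The CEO problem.
\emph{IEEE Transactions on Information Theory}, 42(3):887--902, 1996.

\bibitem[Braverman et~al.(2016)]{braverman2016}
Braverman, M., Garg, A., Ma, T., Nguyen, H.~L., and Woodruff, D.~P.
Communication lower bounds for statistical estimation problems via a
distributed data processing inequality.
In \emph{ACM Symposium on Theory of Computing}, pp.\ 1011--1020, 2016.

\bibitem[Cai and Wei(2021)]{cai2021}
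Cai, T.~T. and Wei, H.
Distributed nonparametric function estimation: Optimal rate of
convergence and cost of adaptation.
arXiv:2107.00179, 2021.

\bibitem[Dembo et~al.(2001)]{dembo2001}
Dembo, A., Kagan, A., and Shepp, L.~A.
Remarks on the maximum correlation coefficient.
\emph{Bernoulli}, 7(2):343--350, 2001.

\bibitem[Elias(1954)]{elias1954}
Elias, P.
Error-free coding.
\emph{Transactions of the IRE Professional Group on Information Theory},
4:29--37, 1954.

\bibitem[Garg et~al.(2014)]{garg2014}
Garg, A., Ma, T., and Nguyen, H.~L.
On communication cost of distributed statistical estimation and
dimensionality.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Kamath and Nair(2015)]{kamath2015}
Kamath, S. and Nair, C.
The strong data processing constant for sums of i.i.d.\ random
variables.
In \emph{IEEE International Symposium on Information Theory}, 2015.

\bibitem[Szab\'o and van Zanten(2018)]{szabo2018}
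Szab\'o, B. and van Zanten, H.
Adaptive distributed methods under communication constraints.
arXiv:1804.00864, 2018.

\bibitem[Wang et~al.(2010)]{wang2010}
Wang, J., Chen, J., and Wu, X.
On the sum rate of Gaussian multiterminal source coding: New proofs and
results.
\emph{IEEE Transactions on Information Theory}, 56(8):3946--3960, 2010.

\bibitem[Zhang et~al.(2013)]{zhang2013}
Zhang, Y., Duchi, J., Jordan, M.~I., and Wainwright, M.~J.
Information-theoretic lower bounds for distributed statistical
estimation with communication constraints.
In \emph{Advances in Neural Information Processing Systems},
pp.\ 2328--2336, 2013.

\bibitem[Zhu and Lafferty(2018)]{zhu2018}
Zhu, Y. and Lafferty, J.
Distributed nonparametric regression under communication constraints.
arXiv:1803.01302, 2018.

\end{thebibliography}

\appendix
\section{Proof of lemmas}

\subsection{Proof of Lemma~\ref{lem:prior}}

The centered ball of radius $r=\tilde c\,\ell^{-\alpha}$ in $\R^\ell$
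lies in $\Theta(\alpha,c)$, and $\ell\sigma^2\le r^2/48$ by assumption.
Take a protocol with worst-case risk $\bar R$ over $\Theta(\alpha,c)$,
and project its output onto this ball. If $\|\theta\|\le r$, the risk is
still at most $\bar R$. If $\|\theta\|>r$, then
$\|\hat\theta-\theta\|^2\le4\|\theta\|^2\le4\|\theta\|^4/r^2$. Under the
prior, $\E\|\theta\|^4=\ell(\ell+2)\sigma^4\le3\ell^2\sigma^4$, so
\[
L(\ell,\sigma)\ \le\ \bar R+\frac{12\ell^2\sigma^4}{r^2}
\ \le\ \bar R+\frac{\ell\sigma^2}{4}.
\]
Take the infimum over protocols. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

For a fixed $q\in\R^d$, let
$\Lambda_q=\exp\{(\|G\|^2-\|q-G\|^2)/(2\sigma^2)\}$. This is the ratio
of the $N(q,\sigma^2I_d)$ and $N(0,\sigma^2I_d)$ densities at $G$, so
$\E\Lambda_q=1$. By Jensen's inequality, with the sum running over the
possible values of $Q$,
\[
\frac{d\sigma^2-\E\|Q-G\|^2}{2\sigma^2}
\ =\ \E\log\Lambda_Q\ \le\ \log\E\sum_q\Lambda_q\ \le\ \log M .
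\]
Rearranging gives the lemma. \qed

\end{document}
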